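# Step-$M$ Networks: A Dichotomy for Weight Sharing in Equivariant Neural Networks Based on Clifford Geometric Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Lipschitz Group Equivariant Neural Networks (GLGENN) give the same weight to grades that agree modulo $4$, whereas Clifford Group Equivariant Neural Networks (CGENN) weight each grade separately. We study the cost of this sharing for every fixed step $M$ in place of $4$, in a gate model that allows arbitrary functions of scalar channels.

If $M$ does not divide $4$, every CGENN is reproduced exactly with a constant factor in depth and size, after preprocessing of logarithmic depth and quadratic size. This holds for all scalar and vector inputs in Euclidean, Lorentzian and projective signature. It also holds for arbitrary multivectors accompanied by a basis, in every non-degenerate signature.

If $M$ divides $4$, a single CGENN linear gate over a non-degenerate $n$-dimensional space requires size $2^{\Omega(n/L)}$ at depth $L$. The bound holds even if a basis is supplied and the gate only has to be approximated on one random multivector. For GLGENN with a basis and $L\ge C\log n$, it is matched up to the constant in the exponent and a polynomial factor. In even dimension, the dichotomy extends to all periodic patterns of weight sharing.

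## 1. Introduction

Equivariant neural networks build the symmetry of a task into their layers. For orthogonal symmetry, geometric (Clifford) algebras offer a uniform construction: features are multivectors, and layers combine geometric products with projections onto grades. This is the design of CGENN (Ruhe et al., 2023). Related designs underlie equivariant transformers (Brehmer et al., 2023) and steerable convolutional networks (Zhdanov et al., 2024).

In dimension $n$, CGENN use $n+1$ weights per linear connection and $(n+1)^3$ per product. Filimoshina & Shirokov (2025) reduced these numbers to $4$ and $64$ by grouping the grades with step $4$. The four resulting subspaces are defined by the grade involution and the reversion, and are preserved by the generalized Lipschitz groups. The stated aim of their architecture, GLGENN, is to save parameters while keeping expressive power. This raises two questions. How large must a network with shared weights be to do the work of a CGENN? And is $4$ the right step?

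We prove that the answer depends on whether the step divides $4$. The algebraic structure that singles out step $4$ is also an obstacle. Its linear maps are combinations of automorphisms and anti-automorphisms, which preserve rank, and this forces an exponential lower bound at small depth. The steps $3,5,6,7,\dots$ have no such obstacle.

Earlier results on this subject are qualitative. De Haan et al. (2024) study which multilinear maps can be built from geometric products and grade projections. Shirokov (2021) obtains all conjugation operations from $\lfloor\log_2n\rfloor+1$ special ones by composition and linear combination. Oszmaniec & Zimborás (2017) determine which additional gates make fermionic linear optics universal, a related question about spin groups. A recent survey describes the evidence for the parameter efficiency of geometric algebra networks as limited (Zhong et al., 2026). We know of no earlier depth–size bounds for weight sharing between grades.

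Our contributions are the following.

- **Exact simulation when $M\nmid4$.** Step-$M$ networks reproduce every CGENN with constant overhead after preprocessing, provided that the vector inputs supply a frame for the other inputs (Theorem 3.1). This includes step $3$, which is lighter than GLGENN. For non-degenerate frames it includes a pattern with only two weights per connection (Theorem 3.2).
- **An exponential lower bound when $M\mid4$.** The bound is proved for a random multivector in a non-degenerate algebra. It allows arbitrary real weights and arbitrary scalar nonlinearities, and it survives untying the grades far from $n/2$ (Theorem 3.3). Theorem 3.4 gives the matching upper bound for GLGENN.
- **A separation without a frame.** From $O(n)$ Gaussian multivectors in Euclidean signature, step-$8$ networks recover a frame efficiently. On these inputs, GLGENN of any size fail to approximate one CGENN gate (Theorem 3.6).

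Section 2 defines the model and Section 3 states the results. Section 4 constructs the simulating layers. The remaining proofs are in the appendix.

## 2. Theoretical Background

### 2.1. Geometric (Clifford) Algebras

Let $C\ell_{p,q,r}$ be the real geometric algebra of $V=\mathbb R^{p,q,r}$, where $n=p+q+r\ge2$. We write $C\ell_{p,q}$ when $r=0$. The identity is $e$, and the generators $e_1,\dots,e_n$ anticommute and square to $e$, $-e$ or $0$. Their ordered products $e_I$, $I\subseteq\{1,\dots,n\}$, form a basis. A subspace $W\subseteq V$ generates a subalgebra $C\ell(W)$.

The projection onto grade $k$ is $\langle x\rangle_k$, and $\langle x\rangle_A=\sum_{k\in A}\langle x\rangle_k$. A *multiplier* is a map $x\mapsto\sum_k\lambda_k\langle x\rangle_k$. We use the following multipliers:

$$
\mathsf Nx=\sum_kk\langle x\rangle_k,\qquad \widehat x=\sum_k(-1)^k\langle x\rangle_k,\qquad \widetilde x=\sum_k(-1)^{\lfloor k/2\rfloor}\langle x\rangle_k,\qquad \Delta x=\sum_k(-1)^{\lfloor k/4\rfloor}\langle x\rangle_k .
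$$

The grade involution $\widehat x$ is an automorphism and the reversion $\widetilde x$ is an anti-automorphism. The map $\Delta$ is the third conjugation operation of Shirokov (2021). The multipliers with $\lambda_{k+4}=\lambda_k$ are exactly the linear combinations of $x$, $\widehat x$, $\widetilde x$ and $\widehat{\widetilde x}$.

Let $(x,y)$ be the Euclidean inner product in which the $e_I$ are orthonormal, and let $\|x\|$ be its norm. A *Gaussian multivector* is $x=2^{-n/2}\sum_Ig_Ie_I$ with independent standard normal $g_I$. It satisfies $\mathbb E\|x\|^2=1$.

### 2.2. Weight Sharing and Equivariant Neural Networks

A *scheme* is a colouring $\sigma$ of the integers. Its *classes* are the sets of grades $0,\dots,n$ of one colour. A *$\sigma$-multiplier* is a multiplier that is constant on classes.

A *$\sigma$-network* starts from its input multivectors and the constant $e$, and applies gates of three kinds to values that it has already computed.

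1. A *linear gate* returns $\sum_j\Lambda_jx_j$, where the $\Lambda_j$ are $\sigma$-multipliers. It has one weight for each incoming wire and each class.
2. A *product gate* returns $\sum_{A,B,C}\phi_{ABC}\langle\langle x\rangle_A\langle y\rangle_B\rangle_C$. It has one weight for each triple of classes. Setting all weights to $1$ gives $xy$.
3. A *scalar gate* applies an arbitrary Borel map $\mathbb R^a\to\mathbb R^b$ to the scalar parts of $a$ values and returns $b$ scalars.

The *size* of a network is the total number of its inputs, its weights, and the arguments and values of its scalar gates. The *depth* is the largest number of gates on a path. Normalization, scalar gating and perceptrons on scalar channels are compositions of these gates. Every gate is equivariant under orthogonal transformations of $V$.

A *CGENN* is a network in which every grade is its own class. A *step-$M$ network* uses $\sigma(k)=k\bmod M$. A *GLGENN* is a step-$4$ network. This covers the linear, geometric product and normalization layers of Filimoshina & Shirokov (2025). They also propose conjugation layers with a separate sign for every grade. Those layers do not share weights, and we do not include them.

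Some inputs of a network may be declared to be vectors $v_1,\dots,v_l$. Let $W$ be their span. We call an input tuple *framed* if all inputs lie in $C\ell(W)$ and the radical $W\cap W^\perp$ has dimension at most $1$. There are three main examples.

- If $\min(p,q)+r\le1$, every tuple of scalars and vectors is framed. This covers the Euclidean, Lorentzian and projective algebras, and the inputs of all experiments of Filimoshina & Shirokov (2025).
- If $r=0$, almost every tuple of scalars and vectors is framed.
- If $r\le1$ and the vectors span $V$, the tuple is framed whatever the other inputs are.

Implied constants depend only on the scheme. They never depend on the dimension, the signature or the network being simulated.

## 3. Theoretical Results

### 3.1. Periods That Do Not Divide Four

**Theorem 3.1.** *Fix a step $M$ that does not divide $4$. For every CGENN on $C\ell_{p,q,r}$ of depth $L$ and size $s$, with $l$ vector inputs, there is a step-$M$ network of*

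$$\text{depth } O(L+\log n)\qquad\text{and}\qquad\text{size } O(s+n^2+l^2)$$

*that has the same outputs on all framed inputs.*

*Proof.* We obtain every rotation $e^{i\varphi\mathsf N}$ from the single rotation $e^{2\pi i\mathsf N/M}$ and a bounded number of geometric products. The construction is given in Section 4. ∎

The only scalar gate added by the construction diagonalizes the Gram matrix of the vector inputs and returns constants that depend on its rank.

Every $8$-periodic multiplier has the form $\Lambda+\Lambda'\Delta$ with $4$-periodic $\Lambda$ and $\Lambda'$. Hence Theorem 3.1 also holds for GLGENN enlarged by the one fixed operation $\Delta$, which has no trainable weights.

The theorem extends beyond residue classes. We say that $\sigma$ *separates parity* if even and odd integers never share a colour. We say that it has a *mirror symmetry* if, for some $a$, we have $\sigma(a-k)=\sigma(k)$ for all $k$.

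**Theorem 3.2.** *Let $\sigma$ be a periodic scheme whose least period does not divide $4$. The conclusion of Theorem 3.1 holds for $\sigma$-networks on framed inputs for which $W$ is non-degenerate and of even dimension. If $\sigma$ separates parity or has no mirror symmetry, $\dim W$ may also be odd.*

*Proof.* We reduce the statement to the construction of Section 4. See Appendix A.1. ∎

For example, colour $k$ according to whether $k\bmod6\in\{0,1,3\}$. This scheme has least period $6$ and no mirror symmetry. It uses $2$ weights per connection and $8$ per product.

### 3.2. Periods That Divide Four

The next theorem says that a shallow GLGENN of moderate size cannot fit even one random example $(x,\Delta x)$.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\tau\le n/2$ and $\kappa=\tau^2/n\ge C\log n$. Suppose that $\sigma(k)=\sigma(k+4)$ whenever $k$ and $k+4$ both lie in $[n/2-\tau,\,n/2+\tau]$.*

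*Let $x$ be a Gaussian multivector in $C\ell_{p,q}$, and let $z$ be any fixed tuple of further inputs. Let $L\ge1$ and $s\ge2$ satisfy $L\log_2s\le c\kappa$. Then, with probability at least $1-2^{-\kappa/100}$, every output $y$ of every $\sigma$-network of depth at most $L$ and size at most $s$ on the input $(x,z)$ satisfies*

$$\|y-\Delta x\|^2\ge\bigl(1-2^{-\kappa/50}\bigr)\|x\|^2 .$$

*For the steps $1$, $2$ and $4$, and large $n$, one may take $\kappa=n/4$.*

*Proof.* With its scalar channels frozen, such a network sends low-rank changes of $x$ to low-rank changes of $y$. The map $\Delta$ spreads low-rank changes out. Appendix B turns this contrast into the stated bound. ∎

The network, its weights and its scalar gates may all be chosen after $x$ is known. The output $y=0$ has squared error $\|x\|^2$, so no such network does appreciably better than returning zero.

Additional depth removes the obstacle at the rate that Theorem 3.3 permits.

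**Theorem 3.4.** *Let $1\le D\le n$ be an integer. Every CGENN of depth $L$ and size $s$, with $l$ vector inputs, is reproduced exactly on framed inputs with non-degenerate $W$ by a GLGENN of depth $O(DL+\log n)$ and size $O(D2^{n/D}s+n^2+l^2)$.*

*Proof.* We split the frame into $D$ blocks and treat one block at a time. See Appendix A.2. ∎

Now consider the *conjugation task*. The input is a basis $v_1,\dots,v_n$ of $\mathbb R^{p,q}$ together with a multivector $x$, and the required output is $\Delta x$. A CGENN solves it with one linear gate.

**Corollary 3.5 (Dichotomy).** *Fix a step $M$.*

1. *If $M\nmid4$, a step-$M$ network of depth $O(\log n)$ and size $O(n^2)$ solves the conjugation task exactly.*
2. *If $M\mid4$, a step-$M$ network of depth $L$ that solves it has size $2^{\Omega(n/L)}$. For $M=4$ and $L\ge C\log n$, size $O(n^2)\,2^{O(n/L)}$ suffices.*

*For even $n$, statement 1 and the lower bound in statement 2 hold for every fixed periodic scheme, with $M$ its least period.*

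*Proof.* Statement 1 follows from Theorems 3.1 and 3.2. The lower bound is Theorem 3.3 with $z=(e_1,\dots,e_n)$ and $\tau=n/2$. The upper bound is Theorem 3.4 with $D$ of order $\min(L,n)$. ∎

In particular, at the logarithmic depth where step $3$ needs size $O(n^2)$, step $4$ needs size $2^{\Omega(n/\log n)}$.

### 3.3. Inputs Without a Frame

**Theorem 3.6.** *Let $x_1,\dots,x_l$ be independent Gaussian multivectors in $C\ell_{n,0}$, and let them be the only inputs.*

1. *Every GLGENN $F$, of any size, satisfies $\mathbb E\|F-\Delta x_1\|^2\ge1-(13/16)^{\lfloor n/6\rfloor}$.*
2. *Let $l\ge1000n$. There are step-$8$ networks, indexed by $T\ge1$, of depth $O(T)$ and size $O(l+n^2T)$, whose outputs $y_{T,1},\dots,y_{T,n}$ satisfy the following with probability $1-O(e^{-n})$:*
$$\|y_{T,a}-\langle x_a\rangle_1\|\le e^{-T/(32n)}\|x_a\|\qquad\text{for all }T\text{ and all }a\le n .$$
*On an event of the same probability, every CGENN of depth $L$ and size $s$ with continuous scalar gates is the pointwise limit, as $T\to\infty$, of step-$8$ networks of depth $O(L+\log n+T)$ and size $O(s+n^2T)$.*

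*Proof.* Part 1 quantifies the extra equivariance proved by Filimoshina & Shirokov (2025). Part 2 uses a step-$8$ product that annihilates scalars and vectors. See Appendix C. ∎

## 4. Methodology

We now build the networks of Theorem 3.1. Put $\alpha=2\pi/M$ and $\zeta=e^{i\alpha}$. The hypothesis $M\nmid4$ is equivalent to $\sin2\alpha\ne0$, and it implies $M\ge3$.

We store an element of the complexified algebra in two real channels, which changes depth and size by constant factors. The operators $\zeta^{\pm\mathsf N}$ are then applied by step-$M$ linear gates. Apart from these two operators, the construction uses only linear combinations, plain geometric products and scalar gates.

### 4.1. Frame Layers

First compute the Gram matrix $\langle v_jv_k\rangle_0$, and let $m$ be its rank. A scalar gate diagonalizes it by congruence and returns complex coefficients $c_{aj}$ such that the vectors $u_a=\sum_jc_{aj}v_j$ satisfy

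$$u_au_b+u_bu_a=2\delta_{ab}e\quad(a,b\le m),\qquad u_a=0\quad(m<a\le n).$$

Forming equivariant vectors with coefficients that depend on the Gram matrix is standard; see Villar et al. (2021).

Put $d=\lfloor m/2\rfloor$ and $b_j=u_{2j-1}u_{2j}$ for $j\le n/2$. The $b_j$ commute. They satisfy $b_j^2=-e$ for $j\le d$, and they vanish for $j>d$. For a real angle $\theta$, define

$$
g_\theta=\prod_{j\le n/2}\Bigl(e+\sin\tfrac\theta2\,b_j+\bigl(1-\cos\tfrac\theta2\bigr)b_j^2\Bigr)=\prod_{j\le d}\exp\bigl(\tfrac\theta2b_j\bigr).
$$

A balanced product tree computes $g_\theta$ in depth $O(\log n)$ and size $O(n)$. We shall need $O(n)$ angles, which depend only on $n$ and $M$. We shall also need $O(n)$ phases of the form $e^{id\varphi}$, which the scalar gate returns. The whole stage has depth $O(\log n)$ and size $O(n^2+l^2)$, and it is computed once.

### 4.2. Grade Rotation Layers

**Lemma 4.1.** *For each real $\varphi$, a subnetwork of size $O(1)$ applies $e^{i\varphi\mathsf N}$ to every element of the complexification of $C\ell(W)$, for every framed input. It uses $O(1)$ of the rotors and phases of Section 4.1.*

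The proof uses the $\mathfrak{sl}_2$-action on an exterior algebra known from Lefschetz theory (Huybrechts, 2005, §1.2). The idea of turning one fixed operation into a continuous family by conjugation also appears in quantum gate synthesis (Bremner et al., 2002).

*Proof.* Complete $u_1,\dots,u_{2d}$ to an orthogonal basis of the complexification of $W$. Since the input is framed, at most two vectors are added: one if $m$ is odd, and one from the radical. On the products of these basis vectors, write $\mathsf N=\mathsf N_0+\mathsf N_1$. Here $\mathsf N_0$ counts the factors among $u_1,\dots,u_{2d}$ and $\mathsf N_1\in\{0,1,2\}$ counts the others.

Ordered multiplication identifies the complexified $C\ell(W)$, as a vector space, with

$$\mathcal A_1\otimes\dots\otimes\mathcal A_d\otimes\mathcal A',\qquad \mathcal A_j=\operatorname{span}(e,b_j)\oplus\operatorname{span}(u_{2j-1},u_{2j}),$$

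where $\mathcal A'$ is generated by the added vectors. For an invertible $2\times2$ matrix $X$, let $\rho(X)$ act in every $\mathcal A_j$ as $X$ on the basis $(e,b_j)$ and as the identity on the second summand. Let it act trivially on $\mathcal A'$. Then $\rho$ is a representation, and it commutes with $\mathsf N_1$.

The matrices

$$\mathbf j=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \mathbf h=\begin{pmatrix}-i&0\\0&i\end{pmatrix}$$

anticommute and square to $-1$. Put $S_\theta x=g_\theta\,x\,g_\theta$, with no inverse on the right. The bivector $b_j$ anticommutes with $u_{2j-1}$ and $u_{2j}$, and it commutes with all other basis vectors. Thus, in $\mathcal A_j$, the map $S_\theta$ fixes $u_{2j-1}$ and $u_{2j}$ and multiplies $e$ and $b_j$ by $\exp(\theta b_j)$. This gives the first of the identities

$$
\rho(e^{\theta\mathbf j})=S_\theta,\qquad \rho(e^{\varphi\mathbf h})=e^{i\varphi(\mathsf N_0-d)},\tag{1}
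$$

and the second follows by counting grades in each $\mathcal A_j$.

Suppose first that $|\varphi|\le\arcsin|\sin2\alpha|$. Choose $\theta$ with $\sin\theta\sin2\alpha=\sin\varphi$. Then $\cos^2\theta+\sin^2\theta\cos^22\alpha=\cos^2\varphi$. Hence, for some real $\gamma$,

$$
e^{\alpha\mathbf h}e^{\theta\mathbf j}e^{-\alpha\mathbf h}
=\cos\theta+\sin\theta\cos2\alpha\;\mathbf j+\sin\theta\sin2\alpha\;\mathbf{hj}
=\cos\varphi\;e^{\gamma\mathbf j}+\sin\varphi\;\mathbf h\,e^{(\pi/2)\mathbf j}.
$$

Multiply by $e^{(\pi/4-\gamma/2)\mathbf j}$ on the left and by $e^{(-\pi/4-\gamma/2)\mathbf j}$ on the right. Since $e^{t\mathbf j}\mathbf h=\mathbf he^{-t\mathbf j}$, the result is $\cos\varphi+\sin\varphi\,\mathbf h=e^{\varphi\mathbf h}$.

By (1), $\zeta^{\mathsf N}=\zeta^{d+\mathsf N_1}\rho(e^{\alpha\mathbf h})$, and the first factor commutes with $\rho$. Applying $\rho$ therefore gives

$$
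e^{i\varphi\mathsf N_0}=e^{id\varphi}\;S_{\pi/4-\gamma/2}\;\zeta^{\mathsf N}\,S_\theta\,\zeta^{-\mathsf N}\;S_{-\pi/4-\gamma/2}.\tag{2}
$$

Because $\sin2\alpha\ne0$, every angle in $[-\pi,\pi]$ is a sum of $O(1)$ angles to which (2) applies. So $e^{i\varphi\mathsf N_0}$ has cost $O(1)$ for every $\varphi$.

In particular, $\zeta^{\mathsf N_1}=\zeta^{\mathsf N}e^{-i\alpha\mathsf N_0}$ has cost $O(1)$. The numbers $1,\zeta,\zeta^2$ are distinct, so $e^{i\varphi\mathsf N_1}$ is a polynomial of degree at most two in $\zeta^{\mathsf N_1}$. Finally, $e^{i\varphi\mathsf N}=e^{i\varphi\mathsf N_0}e^{i\varphi\mathsf N_1}$. ∎

### 4.3. Linear and Geometric Product Layers

By the discrete Fourier transform on $\{0,\dots,n\}$, every multiplier is a linear combination of the operators $e^{2\pi ij\mathsf N/(n+1)}$, $j=0,\dots,n$. By Lemma 4.1, it can be applied on $C\ell(W)$ in depth $O(1)$ and size $O(n)$.

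On a framed input, every value of a CGENN lies in $C\ell(W)$, since this subalgebra is closed under grade projections. We replace the gates one at a time.

- A linear gate with $a$ wires has $a(n+1)$ weights and applies $a$ multipliers. Its replacement has size $O(an)$.
- A product gate has $(n+1)^3$ weights and equals $\sum_{j,k}\Lambda_{jk}(\langle x\rangle_j\langle y\rangle_k)$ for suitable multipliers $\Lambda_{jk}$. This expression uses $O(n^2)$ multipliers and plain products. Its replacement has size $O(n^3)$.
- Scalar gates are kept unchanged.

Each replacement has depth $O(1)$. Adding the frame layers proves Theorem 3.1. ∎

## 5. Conclusions

On framed inputs, sharing weights with a fixed step that does not divide $4$ costs only a constant factor after preprocessing. The steps $1$, $2$ and $4$ can cost an exponential factor at small depth. This suggests two changes to GLGENN: use step $3$, or keep step $4$ and add the fixed conjugation $\Delta$.

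The results concern representation by sparsely connected networks. We report no experiments and make no claim about training or generalization. The lower bound is asymptotic in $n$ and uses an input with components of grade near $n/2$. We do not prove a lower bound for purely vector inputs.

For non-periodic schemes, Theorem 3.3 gives a necessary condition. To solve the conjugation task in polylogarithmic depth and polynomial size, a scheme must break $4$-periodicity within $\sqrt n\,(\log n)^{O(1)}$ of the middle grade. We leave the full classification of such schemes open.

## References

Ahlswede, R. and Winter, A. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

Brehmer, J., de Haan, P., Behrends, S., and Cohen, T. Geometric algebra transformer. In *NeurIPS*, 2023.

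Bremner, M. J., Dawson, C. M., Dodd, J. L., Gilchrist, A., Harrow, A. W., Mortimer, D., Nielsen, M. A., and Osborne, T. J. Practical scheme for quantum computation with any two-qubit entangling gate. *Physical Review Letters*, 89:247902, 2002.

de Haan, P., Cohen, T., and Brehmer, J. Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. In *AISTATS*, 2024. arXiv:2311.04744.

Filimoshina, E. and Shirokov, D. GLGENN: A novel parameter-light equivariant neural networks architecture based on Clifford geometric algebras. In *ICML*, 2025. arXiv:2506.09625.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

Huybrechts, D. *Complex Geometry: An Introduction*. Springer, 2005.

Oszmaniec, M. and Zimborás, Z. Universal extensions of restricted classes of quantum operations. *Physical Review Letters*, 119:220502, 2017. arXiv:1705.11188.

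Ruhe, D., Brandstetter, J., and Forré, P. Clifford group equivariant neural networks. In *NeurIPS*, 2023. arXiv:2305.11141.

Shirokov, D. On computing the determinant, other characteristic polynomial coefficients, and inverse in Clifford algebras of arbitrary dimension. *Computational and Applied Mathematics*, 40:173, 2021. arXiv:2005.04015.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

Villar, S., Hogg, D. W., Storey-Fisher, K., Yao, W., and Blum-Smith, B. Scalars are universal: Equivariant machine learning, structured like classical physics. In *NeurIPS*, 2021.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

Zhdanov, M., Ruhe, D., Weiler, M., Lucic, A., Brandstetter, J., and Forré, P. Clifford-steerable convolutional neural networks. In *ICML*, 2024.

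Zhong, T., Fong, K., Wang, K., and Allen-Blanchette, C. Geometric algebra for neural networks: A survey. arXiv:2610.30121, 2026.

## Brief Summary of Appendix

Appendix A adapts Section 4 to general periodic schemes and to GLGENN. Appendix B proves the lower bound. Appendix C treats Gaussian inputs without a frame.

## A. Further Simulations

In this appendix $W$ is non-degenerate, so $u_1,\dots,u_m$ is an orthonormal basis of its complexification. We write $u_I$ for the ordered products of these vectors. Note that $u_I^{-1}=\widetilde{u_I}=\pm u_I$.

### A.1. General Periodic Schemes (Theorem 3.2)

Let $M$ be the least period of $\sigma$. By Section 4, it suffices to apply $\zeta^{\pm\mathsf N}$ with a $\sigma$-network of size $O(1)$. We give one subnetwork for $m<M$ and one for $m\ge M$. Both are evaluated, and a scalar that depends on $m$ selects the correct output.

For $m<M$, use the formula $\zeta^{\pm\mathsf N}x=\sum_I\zeta^{\pm|I|}\langle\widetilde{u_I}x\rangle_0\,u_I$, where $I$ runs over the subsets of $\{1,\dots,M-1\}$.

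For $m\ge M$, put $B=\{1,\dots,M\}$. Assign to $u_I$ the *state* $(J,k)$, where $J=I\cap B$ and $k=|I\setminus B|\bmod M$. The following operators have cost $O(1)$ and are diagonal in the basis $u_I$. Their eigenvalues depend only on the state.

- For $T\subseteq B$ and a class $A$, the operator $x\mapsto\widetilde{u_T}\langle u_Tx\rangle_A$ has eigenvalue $1$ if $\sigma(k+|J\triangle T|)$ is the colour of $A$, and $0$ otherwise.
- For distinct $a,b\in B$, the operator $x\mapsto u_au_b\,x\,u_bu_a$ has eigenvalue $(-1)^{|J\cap\{a,b\}|}$.

Suppose that two states $(J,k)$ and $(J',k')$ have the same eigenvalues. The second family forces $J'=J$ or $J'=B\setminus J$. As $T$ varies, $j=|J\triangle T|$ takes all values $0,\dots,M$.

If $J'=J$, the first family gives $\sigma(k+j)=\sigma(k'+j)$ for all $j$. Then $k=k'$, because $M$ is the least period. If $J'=B\setminus J$, it gives $\sigma(k+j)=\sigma(k'+M-j)$ for all $j$, which is a mirror symmetry. So the operators separate the states when $\sigma$ has no mirror symmetry.

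In the other two cases of the theorem, the grade involution has cost $O(1)$. If $\sigma$ separates parity, it is a $\sigma$-multiplier. If $m$ is even, it is conjugation by $u_1\cdots u_m$. This product is computed once in the frame layers, with the factors of index above $m$ replaced by $e$. In both cases we add the operators $x\mapsto u_a\widehat xu_a$ for $a\in B$. Their eigenvalues $(-1)^{|J\cap\{a\}|}$ force $J'=J$, so the states are again separated.

Functions that separate the points of a finite set generate the algebra of all functions on it. Hence $\zeta^{\pm(|J|+k)}$ is a polynomial in the eigenvalues, and the polynomial depends only on $\sigma$. The same polynomial in the operators equals $\zeta^{\pm\mathsf N}$. ∎

### A.2. GLGENN of Larger Depth (Theorem 3.4)

For $a\le m$, the reflection $r_a(x)=u_a\widehat xu_a$ multiplies $u_I$ by $-1$ if $a\in I$, and by $1$ otherwise. Therefore

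$$e^{i\varphi\mathsf N}=\prod_{a\le m}\Bigl(\frac{1+e^{i\varphi}}2+\frac{1-e^{i\varphi}}2\,r_a\Bigr).$$

Split $\{1,\dots,n\}$ into $D$ blocks of at most $\lceil n/D\rceil$ indices, and expand the product within each block. The factor of a block becomes a linear combination of $O(2^{n/D})$ maps indexed by its subsets $T$. These maps are $x\mapsto u_Tx\widetilde{u_T}$ for even $|T|$ and $x\mapsto u_T\widehat x\widetilde{u_T}$ for odd $|T|$. The coefficients depend on $\varphi$ and $m$, and a scalar gate supplies them.

The $O(D2^{n/D})$ elements $u_T$ are computed once, in depth $O(\log n)$, each from its two halves. After that, a GLGENN applies $e^{i\varphi\mathsf N}$ in depth $O(D)$ and size $O(D2^{n/D})$. Using this subnetwork in place of Lemma 4.1 in Section 4.3 proves the theorem. ∎

## B. The Lower Bound (Theorem 3.3)

In this appendix the algebra is $C\ell_{p,q}$ and all implied constants are absolute. We view $x$ as a matrix and remove one block of rows at a time. Removing rows and using the stability of resolvents under low-rank changes are standard tools of random matrix theory (Bai & Silverstein, 2010).

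### B.1. Ranks and Norms

Let $x^*$ be the anti-automorphism with $e_a^*=e_a^{-1}$, extended conjugate-linearly to the complexification. Let $\mathsf L_x$ be left multiplication by $x$. Each $\mathsf L_{e_a}$ is a signed permutation of the basis. Hence $\mathsf L_{x^*}=\mathsf L_x^*$, $\langle x\rangle_0=2^{-n}\operatorname{tr}\mathsf L_x$ and $(x,y)=\langle x^*y\rangle_0$.

Put $\operatorname{rk}x=2^{-n}\operatorname{rank}\mathsf L_x$. Let $\|x\|_t$ be the $t$-th power mean of the singular values of $\mathsf L_x$. Then $\|x\|_2=\|x\|$, and $\|x\|_\infty$ is the operator norm. Hölder's inequality gives

$$
|(x,y)|\le\|x\|_{4/3}\|y\|_4,\qquad \|x\|_{4/3}\le(\operatorname{rk}x)^{3/4}\|x\|_\infty.\tag{3}
$$

Rank is subadditive and does not increase under multiplication. It is preserved by $*$ and by automorphisms. The reversion is the composition of $*$ with the automorphism $e_a\mapsto e_a^{-1}$, so it preserves rank too.

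### B.2. A Normal Form for Networks

**Lemma B.1.** *Fix $z$, $\tau$, $L$ and $s$ as in Theorem 3.3. There is a family of $s^{O(s)}$ polynomial maps $P:C\ell_{p,q}\times\mathbb R^\nu\to C\ell_{p,q}$, with $s\le\nu=O(s2^ne^{-2\kappa})$, that has the following properties.*

1. *For every $x$, every real multiple of an output on $(x,z)$ of a $\sigma$-network of depth at most $L$ and size at most $s$ equals $P(x,w)$ for some $P$ and $w$.*
2. *Each $P$ has degree $2^{O(L)}$ in $w$.*
3. *With $R=(4s)^{4L}$, we have $\operatorname{rk}\bigl(P(x,w)-P(x',w)\bigr)\le R\operatorname{rk}(x-x')$ for all $x$, $x'$ and $w$.*

*Proof.* Write each product gate as $\sum_{A,B}\Lambda_{AB}(\langle x\rangle_A\langle y\rangle_B)$. The network becomes a circuit of sums, plain products, $\sigma$-multipliers and scalar gates. It has depth at most $4L$ and $O(s)$ nodes and wires, and each sum has at most $s$ terms.

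Let $U$ be the span of the grades outside $[n/2-\tau,\,n/2+\tau]$. Hoeffding's inequality gives $\dim U\le2^{n+1}e^{-2\kappa}$. Also $2^ne^{-2\kappa}\ge1$, since $\kappa\le n/4$.

Every $\sigma$-multiplier is the sum of a $4$-periodic multiplier and a map with values in $U$. Replace each multiplier node by

$$y\mapsto w_1y+w_2\widehat y+w_3\widetilde y+w_4\widehat{\widetilde y}+u,$$

with new parameters $w_1,\dots,w_4\in\mathbb R$ and $u\in U$. Replace each value of a scalar gate by a new real parameter. Multiply the output by one more parameter, and add unused parameters to reach a common number $\nu$.

The resulting map $P$ depends only on the wiring, and there are $s^{O(s)}$ wirings. For a given $x$, setting the parameters to their actual values reproduces the output. This proves property 1. Property 2 follows by induction on depth.

For fixed $w$, the added terms $u$ and the scalar values cancel in differences. A sum node multiplies the largest rank of an incoming difference by at most $s$, and a multiplier node by at most $4$. A product node multiplies it by at most $2$, because $ab-a'b'=(a-a')b+a'(b-b')$. This proves property 3. ∎

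The values of $P$ need not be bounded. The next lemma bounds them while keeping property 3, up to a factor of $3$.

**Lemma B.2.** *For $K\ge1$, let $\Phi(y)=y\,(e+K^{-2}y^*y)^{-1}$. Then*

$$\|\Phi(y)\|_\infty\le K/2,\qquad \|y-\Phi(y)\|_{4/3}\le K^{-1/2}\|y\|^{3/2},\qquad \operatorname{rk}\bigl(\Phi(y)-\Phi(y')\bigr)\le3\operatorname{rk}(y-y').$$

*Proof.* A singular value $\xi$ of $y$ gives the singular value $\xi K^2/(K^2+\xi^2)\le K/2$ of $\Phi(y)$. It gives the singular value $\xi^3/(K^2+\xi^2)\le K^{-1/2}\xi^{3/2}$ of $y-\Phi(y)$. The first two bounds follow.

Put $a=e+K^{-2}y^*y$, and define $a'$ from $y'$ in the same way. Then $\operatorname{rk}(a-a')\le2\operatorname{rk}(y-y')$, and

$$\Phi(y)-\Phi(y')=(y-y')a^{-1}+y'a^{-1}(a'-a)a'^{-1}.$$

This gives the third bound. ∎

### B.3. The Conjugation $\Delta$ Spreads Low-Rank Multivectors

Let $0\le h\le(n-6)/4$ be an integer. Choose disjoint four-element sets $B_1,\dots,B_h$, each consisting of generators with equal squares. The elements $E_j=e_{B_j}$ commute and satisfy $E_j^2=e$ and $E_j^*=E_j$. For $\epsilon\in\{\pm1\}^h$, put

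$$p_\epsilon=\prod_{j=1}^h\frac{e+\epsilon_jE_j}2 .$$

These are self-adjoint idempotents with sum $e$, and $\operatorname{rk}p_\epsilon=2^{-h}$.

**Lemma B.3.** *A Gaussian multivector $x$ satisfies*

$$\mathbb E\|\Delta(p_\epsilon x)\|_4\le6\cdot2^{-h/2}(17/16)^{h/4}.$$

*In particular, taking $h=0$ gives $\mathbb E\|\Delta x\|_4\le6$.*

*Proof.* The sequence $(-1)^{\lfloor k/4\rfloor}$ changes sign under $k\mapsto k+4$. So $\Delta$ is a linear combination of the four operators $\omega^{\mathsf N}$ with $\omega^4=-1$, with coefficients of modulus at most $1$. Fix such an $\omega$, and write

$$Y=\omega^{\mathsf N}(p_\epsilon x)=2^{-n/2}\sum_Jg_JY_J,\qquad Y_J=\omega^{\mathsf N}(p_\epsilon e_J).$$

Let $m_j=|J\cap B_j|$. Multiplication by $E_j$ changes the grade of $e_J$ by $4-2m_j$, and these changes add over distinct $j$. Therefore

$$Y_J=\omega^{|J|}\Bigl(\prod_j\frac{e+\epsilon_j\omega^{4-2m_j}E_j}2\Bigr)e_J .$$

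The real part $a(m)$ of $\omega^{4-2m}$ equals $-1,0,1,0,-1$ for $m=0,\dots,4$. Also, $e_J$ commutes with $E_j$ whenever $m_j$ is even. It follows that

$$Y_JY_J^*=Y_J^*Y_J=\prod_j\frac{e+\epsilon_ja(m_j)E_j}2 .$$

For uniformly random $J$, the $m_j$ are independent, and the mean of $a(m_j)$ is $(-1+6-1)/16=1/4$. Hence

$$\mathbb E\,YY^*=\mathbb E\,Y^*Y=\Sigma:=\prod_j\frac{e+\epsilon_jE_j/4}2,\qquad \langle\Sigma^2\rangle_0=4^{-h}(17/16)^h .$$

Wick's formula writes $\mathbb E\|Y\|_4^4=\mathbb E\langle YY^*YY^*\rangle_0$ as a sum over three pairings. Two of them equal $\langle\Sigma^2\rangle_0$. The third is the average over $J$ and $J'$ of $\langle(Y_JY_{J'}^*)^2\rangle_0$. By the Cauchy–Schwarz inequality,

$$|\langle(Y_JY_{J'}^*)^2\rangle_0|\le\|Y_JY_{J'}^*\|^2=\langle Y_J^*Y_J\,Y_{J'}^*Y_{J'}\rangle_0,$$

and the right side has average $\langle\Sigma^2\rangle_0$. Thus $\mathbb E\|Y\|_4^4\le3\langle\Sigma^2\rangle_0$. Take fourth roots, sum over $\omega$, and use $4\cdot3^{1/4}<6$. ∎

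### B.4. Proof of Theorem 3.3

Take $c=1/360$ and $C$ sufficiently large. Then $n$ is large, $L\le n$, $R\le2^{\kappa/30}$ and $ns\le2^{\kappa/2}$. Put

$$h=\lfloor\kappa/2\rfloor\le n/8,\qquad K=2^{\kappa/20}.$$

Let $y=P(x,w)$ be any value of the family of Lemma B.1 with $\|y\|=1$. Put $y_\epsilon=P(x-p_\epsilon x,w)$, with the same $P$ and $w$. Since $x=\sum_\epsilon p_\epsilon x$,

$$
(y,\Delta x)=\bigl(y-\Phi(y),\Delta x\bigr)+\sum_\epsilon\bigl(\Phi(y)-\Phi(y_\epsilon),\Delta(p_\epsilon x)\bigr)+\sum_\epsilon\bigl(\Phi(y_\epsilon),\Delta(p_\epsilon x)\bigr).\tag{4}
$$

We bound the absolute value of each of the three terms by a random variable that does not depend on $P$ or $w$.

*First term.* By (3) and Lemma B.2, it is at most $K^{-1/2}\|\Delta x\|_4$. By Lemma B.3, this has expectation $O(2^{-\kappa/40})$.

*Second term.* By Lemmas B.1 and B.2, the difference $\Phi(y)-\Phi(y_\epsilon)$ has rank at most $3R2^{-h}$ and operator norm at most $K$. By (3), the term is at most

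$$K(3R2^{-h})^{3/4}\sum_\epsilon\|\Delta(p_\epsilon x)\|_4 .$$

By Lemma B.3 and the inequality $\log_2(32/17)>8/9$, its expectation is

$$O\bigl(KR^{3/4}(17/32)^{h/4}\bigr)=O\bigl(2^{(1/20+1/40-1/9)\kappa}\bigr)=O(2^{-\kappa/40}).$$

*Third term.* Fix $\epsilon$ and condition on $x-p_\epsilon x$. Left multiplication by $p_\epsilon$ is an orthogonal projection, so $p_\epsilon x$ is independent of this conditioning. The set

$$\mathcal S=\bigl\{\Phi\bigl(P(x-p_\epsilon x,w)\bigr):\ P\text{ in the family},\ w\in\mathbb R^\nu\bigr\}$$

is now fixed, and it lies in the ball of radius $K/2$.

We cover $\mathcal S$ using Warren's bound: $\mu\ge\nu$ real polynomials of degree at most $\delta$ in $\nu$ variables take at most $(O(\delta\mu/\nu))^\nu$ sign vectors in $\{-,0,+\}^\mu$ (Warren, 1968; Goldberg & Jerrum, 1995). Repeating polynomials if necessary gives the bound $(O(\delta\mu))^\nu$ for every $\mu\ge1$.

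Fix $P$. By Cramer's rule, the coordinates of $\Phi(P(x-p_\epsilon x,w))$ have the form $f_I(w)/f(w)$, where $f>0$ and all the polynomials have degree $2^{n+O(L)}=2^{O(n)}$. Apply Warren's bound to the $2^{O(n)}$ polynomials $f_I-j2^{-n}f$, where $j$ is an integer with $|j|\le K2^n$.

Two parameter values with the same sign vector give points whose coordinates differ by at most $2^{-n}$. These points are within distance $2^{-n/2}$. There are $s^{O(s)}\le2^{O(n\nu)}$ maps $P$, so $\mathcal S$ contains a $2^{-n/2}$-net with $2^{O(n\nu)}$ elements.

For each net point $v$, the variable $(v,\Delta(p_\epsilon x))$ is a centred Gaussian with standard deviation at most $K2^{-n/2}$. The usual bound for a finite maximum of Gaussians gives

$$\mathbb E\sup_{v\in\mathcal S}|(v,\Delta(p_\epsilon x))|\le O\bigl(K2^{-n/2}\sqrt{n\nu}\bigr)+2^{-n/2}=O\bigl(Ke^{-\kappa}\sqrt{ns}\bigr).$$

The sum over the $2^h$ values of $\epsilon$ is $O(2^{(1/2+1/20-1+1/4)\kappa})=O(2^{-\kappa/5})$.

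*Conclusion.* The absolute value of (4) is bounded, for all unit values $y$ at once, by a random variable with expectation $O(2^{-\kappa/40})$. Chebyshev's inequality gives $\|x\|\ge1/2$ with probability $1-O(2^{-n})$. Now apply Markov's inequality and property 1 of Lemma B.1. With probability at least $1-2^{-\kappa/100}$, every network output $y$ satisfies

$$|(y,\Delta x)|\le2^{-\kappa/100}\|x\|\,\|y\| .$$

Since $\|\Delta x\|=\|x\|$, we obtain

$$\|y-\Delta x\|^2\ge\|y\|^2-2\cdot2^{-\kappa/100}\|x\|\,\|y\|+\|x\|^2\ge(1-2^{-\kappa/50})\|x\|^2 .\qquad∎$$

## C. Gaussian Inputs Without a Frame (Theorem 3.6)

### C.1. GLGENN

Choose $\lfloor n/6\rfloor$ disjoint six-element sets $B_j$, and put $t_j=(e+e_{B_j})/\sqrt2$. Then $\widehat{t_j}=t_j$ and $\widetilde{t_j}=t_j^{-1}$. So conjugation by $t_j$ commutes with the grade involution and the reversion. It also respects products and scalar parts, and therefore commutes with every GLGENN.

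This conjugation fixes $e_I$ if $|I\cap B_j|$ is even, and sends it to $e_{B_j}e_I$ otherwise. These conjugations generate a finite abelian group $G$ of signed permutations of the basis, which preserves the law of the inputs.

Let $\overline\Delta$ be the average of $g^{-1}\Delta g$ over $g\in G$. It is diagonal, with entries in $[-1,1]$. Suppose that $|I\cap B_j|\in\{1,5\}$ for some $j$. Then conjugation by $t_j$ changes the grade by $\pm4$ throughout the orbit of $e_I$, so $\overline\Delta e_I=0$. Each block has this property for a fraction $12/64$ of the sets $I$, independently of the other blocks. Hence

$$\mathbb E\|\overline\Delta x_1\|^2\le(13/16)^{\lfloor n/6\rfloor}.$$

We may assume that $\mathbb E\|F\|^2<\infty$. Equivariance gives $\mathbb E(F,\Delta x_1)=\mathbb E(F,\overline\Delta x_1)$. Therefore

$$\mathbb E\|F-\Delta x_1\|^2=\mathbb E\|F-\overline\Delta x_1\|^2+1-\mathbb E\|\overline\Delta x_1\|^2,$$

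which proves part 1. ∎

### C.2. Step Eight

Define a bilinear product by $e_I\star e_J=e_Ie_J$ if $|I\cap J|\equiv2$ or $3\pmod4$, and $e_I\star e_J=0$ otherwise. Since $2|I\cap J|=|I|+|J|-|I\triangle J|$, this is one step-$8$ product gate.

Put $C_y(x)=x\star y$. The transpose of $x\mapsto\langle\langle x\rangle_A\langle y\rangle_B\rangle_C$ is $x\mapsto\langle\langle x\rangle_C\widetilde{\langle y\rangle_B}\rangle_A$, and the reversion is a sign on each step-$8$ class. So $C_y^{\mathsf T}$ is also applied by one product gate.

The operator $Z_y=C_y^{\mathsf T}C_y$ is positive semidefinite and vanishes on the grades $0$ and $1$. It therefore preserves the span $U$ of the grades $k\ge2$.

Each $C_{e_J}$ is a partial signed permutation. For Gaussian $y$, the operator $\mathbb EZ_y$ is thus diagonal. Its entry at $e_I$ is the probability that $|I\cap J|\equiv2$ or $3\pmod4$ for uniformly random $J$.

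Let $|I|\ge2$, and condition on $J$ outside two elements of $I$. Then $|I\cap J|$ takes three consecutive values, each with probability at least $1/4$. One of these values is $2$ or $3$ modulo $4$. Hence $\mathbb EZ_y\succeq\frac14$ on $U$. Since each $C_{e_J}$ is a contraction, Wick's formula also gives $\|\mathbb EZ_y^2\|\le3$.

We use two standard inequalities for $N\times N$ matrices. First, independent symmetric matrices $Z_j$ satisfy, for $\theta>0$ (Ahlswede & Winter, 2002),

$$\Pr\Bigl(\lambda_{\min}\bigl(\textstyle\sum_jZ_j\bigr)\le a\Bigr)\le Ne^{\theta a}\prod_j\|\mathbb Ee^{-\theta Z_j}\|.$$

Second, fixed matrices with $\sum_J\|A_J\|^2\le1$ satisfy (Tropp, 2012)

$$\Pr\Bigl(\bigl\|\textstyle\sum_Jg_JA_J\bigr\|\ge t\Bigr)\le2Ne^{-t^2/2}.$$

Put $l_0=1000n$ and $Q=l_0^{-1}\sum_{j\le l_0}Z_{x_j}$. On $U$ we have $\mathbb Ee^{-\theta Z_y}\preceq1-\theta/4+3\theta^2/2$. Taking $\theta=1/24$ in the first inequality shows that $Q\succeq\frac18$ on $U$, except with probability at most $2^ne^{-l_0/384}$. The second inequality, with $t=2\sqrt n$, shows that $\|Q\|\le4n$, except with probability at most $l_02^{n+1}e^{-2n}$. The total failure probability is $O(e^{-n})$.

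Outside the failure event, $1-Q/(4n)$ is the identity on the grades $0$ and $1$ and has norm at most $1-1/(32n)$ on $U$. Apply it $T$ times to each of $x_1,\dots,x_n$, and subtract the scalar parts. Each application has depth $O(1)$ and size $O(n)$. This gives the outputs $y_{T,a}$ and the stated error bound.

The vectors $\langle x_1\rangle_1,\dots,\langle x_n\rangle_1$ form a basis almost surely. Given a CGENN, add $n$ unused vector inputs and apply Theorem 3.1. In its frame layers, use the Gram–Schmidt process whenever the Gram matrix is positive definite. If the scalar gates of the CGENN are continuous, the simulating network is then continuous, as a function of arbitrary multivectors, near every input whose vector slots hold a basis. Feeding it the $y_{T,a}$ gives networks that converge to the CGENN as $T\to\infty$. ∎
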